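\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ntr}{\overline{\Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\ha}{\mathsf a}
\newcommand{\hb}{\mathsf b}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
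\newcommand{\opket}[1]{\lvert #1\rangle\!\rangle}
\newcommand{\opbra}[1]{\langle\!\langle #1\rvert}

\title{Near-Optimal Locality Testing of Lindbladian Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal tolerant tester for dissipative strength of Bao, Cai, and Shang relies on a promise: the dissipator can be written with jump operators that each act on at most $k$ qubits. We ask whether this promise can be checked from forward evolution. The input is an arbitrary time-independent Lindblad generator with diamond norm at most $\Lambda$ and total jump rate at most $\gamma\le\Lambda$. For fixed $k$ and $\eps\le\gamma$, the task is to decide whether its dissipator has such a representation or is $\eps$-far, in normalized Frobenius norm, from every dissipator that does. We give a tester whose total evolution time is independent of system size: $O(\Lambda/\eps^2)$ for $k=1$, and $O(\Lambda/\eps^2+\gamma^3/\eps^4)$ for $k\ge2$. For small $\eps/\gamma$ and sufficiently many qubits, the first bound is optimal and the second is optimal up to one factor of $\log(\gamma/\eps)$, even against adaptive protocols with quantum memory. In the same regime, a dissipator promised to be $k$-local can be learned to error $\eps$ in optimal time $\Theta(\gamma/\eps^2)$ for $k=1$ and $\Theta(\gamma^3/\eps^4)$ for $k\ge2$. Thus, for $k\ge2$, verifying locality is nearly as expensive as learning a local dissipator in full.
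\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Noise in a many-qubit device may come from many independent environments, each coupled to a few qubits, or from an environment shared by a large part of the device. The two situations behave differently. A shared environment produces collective effects such as superradiance~\cite{Dic54}, and long-range correlations require separate treatment in the theory of fault tolerance~\cite{AKP06}. For Markovian dynamics~\cite{GKS76,Lin76}, the first situation is modeled by requiring every jump operator to act on at most $k$ qubits.

This requirement underlies recent algorithms for testing dissipation. Cai~\cite{Cai26} detects dissipation with local jumps of bounded degree. Bao, Cai, and Shang~\cite{BCS26} allow the jumps to overlap arbitrarily, and distinguish dissipative strength at most $\eps_1$ from at least $\eps_2$ in optimal time $\Theta(\eps_2/(\eps_2-\eps_1)^2)$. In both works locality is a promise.

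The promise is an existence statement, because a dissipator has many sets of jump operators. Independent dephasing by $Z_1,\dots,Z_n$ is unchanged when these operators are mixed by a unitary matrix, after which each may involve all qubits. In contrast, the dissipator with the single jump $Z_1+\dots+Z_n$ has no representation by jumps on fewer than $n$ qubits, although it contains only Pauli strings of weight one. Locality of a dissipator therefore cannot be read from Pauli weights, as locality of a Hamiltonian can.

In this work we ask how long the dynamics must be observed to verify that a local representation exists. We show that the time does not grow with the number of qubits, and we determine it up to one logarithmic factor. The dependence on the accuracy changes from quadratic to nearly quartic as soon as a jump may act on two qubits.

\subsection{Main results}

Write an $n$-qubit generator as $\cL=-i[H,\cdot]+\cD$, where the canonical dissipator $\cD$ has traceless jump operators $L_a$. Its total jump rate is $\Gamma=2^{-n}\sum_a\Tr(L_a^\dagger L_a)$. We call $\cD$ \emph{$k$-local} if the $L_a$ can be chosen to act on at most $k$ qubits each, and we write $\dist_k(\cD)$ for its normalized Frobenius distance from the $k$-local dissipators. The algorithm knows bounds $\|\cL\|_\diamond\le\Lambda$ and $\Gamma\le\gamma$, where $\gamma=\Lambda$ is always a valid choice. We use the access model of~\cite{BCS26}. Only the total duration of the calls to $e^{t\cL}$ is charged. Arbitrarily short calls, ancillas, and joint measurements are allowed, and the success probability is $2/3$.

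\begin{theorem}[Locality testing, informal version of Theorems~\ref{thm:test}, \ref{thm:test-lower}, and~\ref{thm:search}]
Fix $k\ge1$ and let $0<\eps\le\gamma\le\Lambda$. For arbitrary generators with $\|\cL\|_\diamond\le\Lambda$ and $\Gamma\le\gamma$, one can distinguish $\dist_k(\cD)=0$ from $\dist_k(\cD)\ge\eps$ in total time
\[
O\Bigl(\frac{\Lambda}{\eps^2}\Bigr)\quad(k=1),\qquad
O\Bigl(\frac{\Lambda}{\eps^2}+\frac{\gamma^3}{\eps^4}\Bigr)\quad(k\ge2).
\]
If $\eps/\gamma$ is below a constant depending on $k$, and $n\ge k+\gamma^2/\eps^2+2\log_2(\Lambda/\eps)$, then every adaptive tester needs total time
\[
\Omega\Bigl(\frac{\Lambda}{\eps^2}\Bigr)\quad(k=1),\qquad
\Omega\Bigl(\frac{\Lambda}{\eps^2}+\frac{\gamma^3}{\eps^4\log(\gamma/\eps)}\Bigr)\quad(k\ge2).
\]
\end{theorem}

The second term of the lower bound already holds for pure dephasing with no Hamiltonian and with $(k+1)$-local jumps. We do not close its logarithmic gap. The tester is built on a learning algorithm, for which the bounds match exactly.

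\begin{theorem}[Time-optimal learning, informal version of Theorems~\ref{thm:learn} and~\ref{thm:learn-lower}]
Under the same bounds on $\cL$ and $\eps$, suppose that $\cD$ is $k$-local, with unknown supports and unrestricted overlap. A $k$-local $\widehat\cD$ with $\|\widehat\cD-\cD\|_F\le\eps$ can be found in total time $O(\gamma/\eps^2)$ for $k=1$ and $O(\gamma^3/\eps^4)$ for $k\ge2$. Both bounds are optimal when $\eps/\gamma$ is below a constant and $n\ge k+\gamma^2/\eps^2$.
\end{theorem}

It follows that, under a promise of constant locality, \emph{every} property of the dissipator can be tested tolerantly in size-independent time (Corollary~\ref{cor:all}). The theorem also measures what the tester of~\cite{BCS26} saves over reconstruction. At relative accuracy $\eta=\eps/\gamma$, testing the strength takes $O(\eta^{-2})$ jumps, while learning takes $\Theta(\eta^{-4})$ when $k\ge2$. For $k=1$ there is no saving in the worst case.

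\subsection{Technical overview}

Following~\cite{BCS26}, short evolutions of a maximally entangled probe produce, at rate $\Gamma$, copies of the \emph{jump state} $\sigma$. This is the normalized matrix of Pauli coefficients of the jump terms. Our algorithms use no other data.

\paragraph{Thinning the jump state.}
Learning $\sigma$ in Hilbert--Schmidt norm is not enough. Consider the two dissipators with jumps $(I\pm Z_1)Z_j/\sqrt{2m}$ for $2\le j\le m+1$, one for each sign. Their jump states are at distance $\sqrt{2/m}$. Their operators $A=\sum_aL_a^\dagger L_a$ equal $I\pm Z_1$, so the dissipators are a constant distance apart. The reason is that one Pauli coefficient of $A$ sums many entries of $\sigma$. We apply a channel that loses each nonidentity Pauli factor with probability $1/2$ and records how many were lost. This channel performs the required sums physically. For jumps of bounded Pauli weight, the Hilbert--Schmidt distance between its outputs controls the entire dissipator.

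\paragraph{Learning with unrestricted overlap.}
The thinned state of a local dissipator is a mixture of sparse vectors. We show that such a state is within $O(\eta)$ of its compression to the basis labels seen in $\eta^{-2}$ samples. Tomography in this subspace of dimension $\eta^{-2}$ then takes $O(\eta^{-4})$ copies.

\paragraph{From learning to testing.}
The tester first spends time $O(\Lambda/\eps^2)$ looking for a jump of weight above $k$. If none occurs, the high-weight part is negligible. The tester then learns a local hypothesis and checks it against fresh copies of the thinned state.

\paragraph{Lower bounds.}
The hard instances have two strongly dephased qubits, correlated with $m$ weakly dephased ones through coefficients $u_1,\dots,u_m$. Whether a $k$-local representation exists depends on the average of $|u_j|$. For any adaptive protocol, we show that the acceptance probability extends to an entire function of each $u_j$, bounded by $\exp(O(\gamma T|u_j|^2/m^2))$. It is therefore close to a low-degree polynomial unless $\gamma T$ is nearly $m^2$. Such polynomials cannot distinguish two distributions with matching moments, even when their means of $|u|$ differ by a constant. The resulting distance from locality is of order $\gamma/\sqrt m$, which gives the exponent four.

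\subsection{Related work}

\paragraph{Testing quantum dynamics.}
We take the model, the norm, the definition of locality, and the preparation of jump states from~\cite{BCS26}. Lemma~\ref{lem:trunc} adapts the candidate-discovery argument of that work from the reference marginal to a whole state. Hamiltonian locality testing~\cite{BCO26} has optimal forward time $\Theta(\eps^{-2})$ for Hamiltonians of bounded norm on sufficiently many qubits~\cite{KL25,ELZ26,ACC26}. There the property is a linear subspace, whereas ours is a cone. To our knowledge, the complexity of testing jump locality has not been studied.

\paragraph{Lindbladian learning.}
Local generators can be learned entrywise~\cite{ACG26,LTW26,MBFR26}, and~\cite{MBFR26} also fits a valid generator by optimizing over local positive blocks. Without a degree bound, the costs in these works grow with $n$. Chen and Yu~\cite{CY26} learn arbitrary generators to entrywise error $\eps$ in time $\widetilde O(\Lambda/\eps^2)$. For a local dissipator, thresholding their estimates would recover $\Gamma\sigma$ to Hilbert--Schmidt error $\eps$ in time $\widetilde O(\Lambda\gamma^2/\eps^4)$. By the example above, that guarantee does not control $\|\cdot\|_F$. Our bound controls this norm, replaces $\Lambda$ by $\gamma$, and has no logarithmic factors, at the price of quantum memory and short calls. The closest earlier lower bound is that of Lewis, Tang, and Wright~\cite{LTW26}, who use star-shaped dephasing and matching moments to hide a Hamiltonian coefficient.

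\paragraph{Factor width and statistical tools.}
Jump locality is a version of the factor width of a positive matrix~\cite{BCPT05}, known for quantum states as multilevel coherence~\cite{RBC18}. Lemma~\ref{lem:criterion} uses the standard witnesses for this cone. Testing by learning goes back to~\cite{GGR98}, and the exponent four has a classical counterpart in estimation over $\ell_1$ balls~\cite{DJ94}. Moment matching for the absolute value is due to~\cite{LNS99,CL11}, and the use of a wide support to lose only one logarithm follows~\cite{WY19}. Theorem~\ref{thm:search} adapts the faulty-oracle argument of Regev and Schiff~\cite{RS08}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects notation and basic bounds. Section~\ref{sec:framework} states the model and the tester. Section~\ref{sec:copies} treats learning and testing from copies of the jump state. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds on time.

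\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $d=2^n$ and $\ntr=\Tr/d$. Schatten norms $\|\cdot\|_q$ are unnormalized. For a linear map $X$ with domain $\mathbb C^d$, put $\|X\|_\av^2=\ntr(X^\dagger X)$. If $X$ is an $n$-qubit operator, this is the sum of the squared moduli of its Pauli coefficients. The set of Pauli strings is $\cP_n$, and $|P|$ is the weight of $P$.

Let $\ket\Phi$ be the maximally entangled state of the system and a reference, and let $\opket X=(X\otimes I)\ket\Phi$. Matrices on the doubled register are written in the orthonormal basis $\{\opket P\}_{P\in\cP_n}$. A superoperator $\mathcal E$ has Choi operator $J(\mathcal E)=(\mathcal E\otimes\mathrm{Id})(\ket\Phi\bra\Phi)$ and normalized Frobenius norm $\|\mathcal E\|_F=\|J(\mathcal E)\|_2$.

The integer $k\ge1$ is fixed, and implicit constants depend only on $k$. Throughout,
\[
p=2\quad\text{if }k=1,\qquad p=4\quad\text{if }k\ge2.
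\]

\subsection{Lindbladian dynamics}

For a matrix $X$ indexed by the nonidentity Pauli strings, define
\[
A_X=\sum_{P,Q}X_{PQ}\,QP,\qquad
\cD_X(\rho)=\sum_{P,Q}X_{PQ}\,P\rho Q-\tfrac12\{A_X,\rho\}.
\]
We extend $X$ by zero on the identity string. A generator with traceless jumps $L_a$ has canonical dissipator $\cD=\cD_C$, where $C=\sum_a\opket{L_a}\opbra{L_a}$ is the \emph{jump block}. The block depends only on $\cL$, and $\Gamma=\Tr C\le\|\cL\|_\diamond$~\cite[Section~2.3]{BCS26}. We write $A=A_C=\sum_aL_a^\dagger L_a$, and $\sigma=C/\Gamma$ when $\Gamma>0$.

\begin{definition}[Local dissipators]
Let $\Loc_k$ be the closed convex cone of sums of matrices $\opket L\opbra L$, where each $L$ is traceless and acts on at most $k$ qubits. The dissipator $\cD_C$ is $k$-local if $C\in\Loc_k$, and
$\dist_k(\cD)=\min_{C'\in\Loc_k}\|\cD-\cD_{C'}\|_F$.
\end{definition}

\begin{lemma}[Norm bounds]\label{lem:norms}
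For Hermitian $X$,
\[
\max\{\|X\|_2,\|A_X\|_\av/\sqrt2\}\le\|\cD_X\|_F\le\|X\|_2+\|A_X\|_\av,
\qquad \|\cD_X\|_\diamond\le2\sum_{P,Q}|X_{PQ}|.
\]
Every generator satisfies $\|A\|_\infty\le2\|\cL\|_\diamond$, and every $C'\in\Loc_k$ satisfies $\|A_{C'}\|_\infty\le2^k\Tr C'$.
\end{lemma}

\begin{proof}
We have $J(\cD_X)=X-\frac12\opket{A_X}\bra\Phi-\frac12\ket\Phi\opbra{A_X}$, with $X\ket\Phi=0$ and $\ntr A_X=\Tr X$. Squaring, as in~\cite[Lemma~2.6]{BCS26}, gives
\[
\|\cD_X\|_F^2=\|X\|_2^2+\tfrac12(\Tr X)^2+\tfrac12\|A_X\|_\av^2.
\]
The first bounds follow because $|\Tr X|\le\|A_X\|_\av$. The diamond bound is the triangle inequality.

Put $F=-iH-A/2$, so that $\cL^\dagger(P)=\sum_aL_a^\dagger PL_a+F^\dagger P+PF$. For uniform $P\in\cP_n$ we have $\E[PYP]=\ntr(Y)I$. Since the jumps are traceless,
\[
\E[\cL^\dagger(P)P]=F^\dagger+\ntr(F)I.
\]
The left side has operator norm at most $\|\cL\|_\diamond$, and the right side has Hermitian part $-(A+\Gamma I)/2$. Finally, $\|L\|_\infty^2\le2^k\ntr(L^\dagger L)$ whenever $L$ acts on at most $k$ qubits, which gives the last claim.
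\end{proof}

\section{Testing framework}\label{sec:framework}

The known parameters are $n$, $k$, and $0<\eps\le\gamma\le\Lambda$. A time-independent generator is \emph{admissible} if $\|\cL\|_\diamond\le\Lambda$ and $\Gamma\le\gamma$. A protocol interleaves arbitrary known operations and measurements with a bounded number of calls to $e^{t\cL}$. Each duration $t\ge0$ is a function of the classical history. The protocol has \emph{total time at most $T$} if the durations sum to at most $T$ along every history. A \emph{locality tester} accepts admissible inputs with $\dist_k(\cD)=0$ and rejects those with $\dist_k(\cD)\ge\eps$, each with probability at least $2/3$.

Our algorithms obtain their data by \emph{jump sampling for time $T$}. This consists of $M$ attempts. Each attempt applies $e^{(T/M)\cL}$ to half of $\ket\Phi$, measures $\{\ket\Phi\bra\Phi,\,I-\ket\Phi\bra\Phi\}$, and keeps the state on the second outcome.

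\begin{fact}[Jump sampling, {\cite[proof of Theorem~5.1]{BCS26}}]\label{fact:sampling}
Let $\|\cL\|_\diamond\le\Lambda$ and $M\ge\max\{1,2\Lambda T,100e\Lambda^2T^2\}$. The joint output of jump sampling is within trace distance $1/200$ of an ideal experiment in which each attempt independently succeeds with probability $\Gamma T/M$ and then yields exactly $\sigma$.
\end{fact}

This follows from $\|e^{t\cL}-\mathrm{Id}-t\cL\|_\diamond\le e\Lambda^2t^2/2$ and does not use locality. We always choose $M$ this large and analyze the ideal experiment.

Let $\Pi_\le$ project onto strings of weight at most $k$, and put
\[
C_\le=\Pi_\le C\Pi_\le,\qquad\Gamma_\le=\Tr C_\le,\qquad\Gamma_>=\Gamma-\Gamma_\le.
\]
Algorithm~\ref{alg} gives the tester. The constants $a_k$, $b_k$, and $c_k$ come from Lemma~\ref{lem:high}, Lemma~\ref{lem:thin}, and Theorem~\ref{thm:copies}, respectively.

\begin{algorithm}[h]
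\caption{Locality testing}\label{alg}
\begin{algorithmic}[1]
\State Set $\beta=\eps/(8b_k)$, $\Gamma_*=\eps^2/(4a_k^2\Lambda)$, and $T=\max\{100,2^{p-1}c_k\}\,\gamma^{p-1}/\beta^p$.
\State Sample jumps for time $3/\Gamma_*$ and measure $\Pi_\le$ on each. Reject if any has weight above $k$.\label{step:weight}
\State Sample jumps for time $T$, measure $\Pi_\le$ on each, and keep the $K$ outputs of weight at most $k$. Set $\widehat\Gamma=K/T$.\label{step:collect}
\State Accept if $\widehat\Gamma\le\beta$. Reject if $\widehat\Gamma>2\gamma$.
\State Otherwise, run the test of Theorem~\ref{thm:copies}(b) on the kept outputs with $\eta=\beta/\widehat\Gamma$, and return its answer.
\end{algorithmic}
\end{algorithm}

\section{Jump-state learning}\label{sec:copies}

We say that a matrix $X$ has \emph{weight at most $k$} if $X_{PQ}=0$ unless $1\le|P|,|Q|\le k$. This is weaker than membership in $\Loc_k$.

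\subsection{The thinning channel}

Write $P=U\sqcup S$ when the strings $U$ and $S$ have disjoint supports and product $P$. For $S\in\cP_n$, define
\[
K_S\opket P=\begin{cases}2^{-|P|/2}\,\ket{|S|}\otimes\opket U&\text{if }P=U\sqcup S\text{ for some }U,\\0&\text{otherwise.}\end{cases}
\]
For fixed $S$ the map $P\mapsto U$ is injective, and each $P$ has $2^{|P|}$ decompositions. Hence $\sum_SK_S^\dagger K_S=I$, and $\cT(X)=\sum_SK_SXK_S^\dagger$ is a channel. Its output is block diagonal in the first register, with blocks
\begin{equation}\label{eq:blocks}
\cT_s(X)_{UU'}=2^{-s-(|U|+|U'|)/2}\sum_SX_{US,\,U'S}.
\end{equation}
Here $S$ ranges over the strings of weight $s$ whose support avoids those of $U$ and $U'$.

\begin{lemma}[Thinning controls the dissipator]\label{lem:thin}
Let $b_k=2^k+8^k\sqrt{k+1}$. Every Hermitian $X$ of weight at most $k$ satisfies
\[
\|\cD_X\|_F\le\|X\|_2+\|A_X\|_\av\le b_k\|\cT(X)\|_2.
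\]
\end{lemma}

\begin{proof}
The block $s=0$ gives $\|X\|_2\le2^k\|\cT(X)\|_2$.

Call $(U,U')$ \emph{reduced} if there is no site at which $U$ and $U'$ have the same nonidentity factor. Every pair $(P,Q)$ is uniquely of the form $(U\sqcup S,U'\sqcup S)$ with $(U,U')$ reduced, and then $QP=U'U$. By~\eqref{eq:blocks},
\[
A_X=\sum_{(U,U')\text{ reduced}}\ \sum_{s}2^{s+(|U|+|U'|)/2}\,\cT_s(X)_{UU'}\,U'U.
\]
In a nonzero term, $s+|U|\le k$ and $s+|U'|\le k$, so the numerical prefactor is at most $2^k$. For a reduced pair, $U'U$ is a phase times a string $R$ whose support is the union of the two supports. Thus $|R|\le2k$, the string $U$ is supported inside $R$, and $U'$ is determined by $U$ and $R$. At most $(k+1)16^k$ terms therefore contribute to each $R$, and each term contributes to only one $R$. Cauchy--Schwarz gives
\[
\|A_X\|_\av^2\le(k+1)\,16^k\,4^k\,\|\cT(X)\|_2^2.
\]
Lemma~\ref{lem:norms} completes the proof.
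\end{proof}

\subsection{Copy upper bound}

\begin{lemma}[Compression to observed labels]\label{lem:trunc}
Let $\tau=\sum_av_av_a^\dagger$ be a state, where each $v_a$ has at most $r$ nonzero coordinates in an orthonormal basis $\{e_x\}$. Measure $m$ copies in this basis, and let $E$ project onto the observed basis vectors. Then $\E\|\tau-E\tau E\|_2^2\le r/m$.
\end{lemma}

\begin{proof}
Put $w(x)=\sum_{a:\,v_a(x)\ne0}\|v_a\|_2^2$, so that $\sum_xw(x)\le r$. By Cauchy--Schwarz,
\[
\|\tau e_x\|_2\le\sum_a\|v_a\|_2\,|v_a(x)|\le\sqrt{w(x)\tau_{xx}}.
\]
Every nonzero entry of $\tau-E\tau E$ lies in an unobserved row or column. The label $x$ is unobserved with probability at most $e^{-m\tau_{xx}}$. Using $ye^{-my}\le1/(em)$, we obtain
\[
\E\|\tau-E\tau E\|_2^2\le2\sum_xw(x)\tau_{xx}e^{-m\tau_{xx}}\le\frac{2r}{em}\le\frac rm.\qedhere
\]
\end{proof}

We use two known results.

\begin{fact}[Tomography, \cite{OW16}]\label{fact:ow}
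From $N$ copies of a state $\rho$ of dimension $D$, one can produce $\widehat\rho$ with $\E\|\widehat\rho-\rho\|_2^2\le4D/N$.
\end{fact}

\begin{fact}[Hilbert--Schmidt closeness testing, \cite{BOW19}]\label{fact:bow}
In any dimension, $O(\eta^{-2})$ copies of $\rho$ and $\rho'$ suffice to distinguish $\|\rho-\rho'\|_2\le\eta/2$ from $\|\rho-\rho'\|_2>\eta$ with probability at least $0.99$.
\end{fact}

\begin{theorem}[Copy upper bound]\label{thm:copies}
There is a constant $c_k$ such that, for $0<\eta\le1$ and any state $\sigma$ of weight at most $k$, each of the following tasks needs at most $c_k\eta^{-p}$ copies of $\sigma$.
\begin{enumerate}
\item[(a)] Output a state $\widehat\sigma\in\Loc_k$ such that, if $\sigma\in\Loc_k$, then $\|\cT(\sigma-\widehat\sigma)\|_2\le\eta$ with probability at least $0.99$.
\item[(b)] With probability at least $0.98$, accept if $\sigma\in\Loc_k$, and reject if $\|\cT(\sigma-\sigma')\|_2>\eta$ for every state $\sigma'\in\Loc_k$.
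\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau=\cT(\sigma)$. We first construct an estimate $\widetilde\tau$ with $\E\|\widetilde\tau-\tau\|_2^2\le\eta^2/100$ whenever $\sigma\in\Loc_k$.

Let $k\ge2$. If $L$ acts on at most $k$ qubits, each vector $K_S\opket L$ has at most $4^k$ nonzero coordinates. Thus Lemma~\ref{lem:trunc} applies to $\tau$ with $r=4^k$. Use $m$ copies to obtain $E$. On $m^2$ further copies of $\tau$, measure $\{E,I-E\}$ and replace the state by an orthogonal flag on the second outcome. The resulting state has dimension at most $m+1$ and contains $E\tau E$ as a block. Apply Fact~\ref{fact:ow}, and let $\widetilde\tau$ be the corresponding block of the estimate. The matrices $\widetilde\tau-E\tau E$ and $\tau-E\tau E$ are orthogonal, so
\[
\E\|\widetilde\tau-\tau\|_2^2\le\frac{4(m+1)}{m^2}+\frac{4^k}{m}\le\frac{8+4^k}{m}.
\]
It suffices to take $m=O(\eta^{-2})$, for a total of $O(\eta^{-4})$ copies.

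Let $k=1$. A state in $\Loc_1$ is block diagonal, with one $3\times3$ block for each qubit. On each copy, measure the block and then apply the uniform rank-one measurement $\{3vv^\dagger\,dv\}$ inside it. Record the matrix $Y$ that equals $4vv^\dagger-I_3$ on that block and vanishes elsewhere. Then $\E Y=\sigma$, $\Tr Y=1$, and $\|Y\|_2^2=11$. The mean $\widetilde\sigma$ of $N$ records satisfies $\E\|\widetilde\sigma-\sigma\|_2^2\le11/N$. By~\eqref{eq:blocks}, $\|\cT(X)\|_2=\|X\|_2/2$ for traceless $X$ of weight one. Take $\widetilde\tau=\cT(\widetilde\sigma)$ with $N=O(\eta^{-2})$.

In both cases, let $\widehat\sigma$ minimize $\|\cT(\sigma')-\widetilde\tau\|_2$ over states $\sigma'\in\Loc_k$. The matrices $\cT(\sigma')$ form a compact convex set, and projection onto this set does not increase the distance to any of its points. Markov's inequality now proves (a).

For (b), run (a) with accuracy $\eta/2$. Apply Fact~\ref{fact:bow} to fresh copies of $\tau$ and copies of the known state $\cT(\widehat\sigma)$. Completeness follows from (a). Soundness holds because $\widehat\sigma\in\Loc_k$ on every input.
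\end{proof}

\section{Time upper bounds}\label{sec:upper}

Both algorithms use Step~\ref{step:collect} of Algorithm~\ref{alg}, which we analyze first. In the ideal experiment, $K\sim\operatorname{Bin}(M,\Gamma_\le T/M)$. Conditional on the measurement outcomes, the kept outputs are independent copies of $\sigma_\le=C_\le/\Gamma_\le$. Since $\beta\le\gamma$, the variance of $\widehat\Gamma$ is at most $\gamma/T\le\beta^2/100$. Hence, with probability at least $0.99$,
\begin{equation}\label{eq:rate}
|\widehat\Gamma-\Gamma_\le|\le\beta,\qquad\text{and in particular}\qquad\widehat\Gamma\le2\gamma.
\end{equation}
Whenever $\beta<\widehat\Gamma\le2\gamma$, there are enough copies to apply Theorem~\ref{thm:copies} with $\eta=\beta/\widehat\Gamma$, because
\[
c_k\eta^{-p}\le c_k(2\gamma)^{p-1}\widehat\Gamma/\beta^p\le\widehat\Gamma T=K.
\]

\subsection{Learning}

\begin{theorem}[Learning upper bound]\label{thm:learn}
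For admissible $\cL$ with $k$-local $\cD$, total time $O(\gamma^{p-1}/\eps^p)$ suffices to output a $k$-local $\widehat\cD$ with $\|\widehat\cD-\cD\|_F\le\eps$, with probability at least $2/3$.
\end{theorem}

\begin{proof}
Here $C_\le=C$. Run Step~\ref{step:collect}. If $\beta<\widehat\Gamma\le2\gamma$, obtain $\widehat\sigma$ from Theorem~\ref{thm:copies}(a) with $\eta=\beta/\widehat\Gamma$, and set $\widehat C=\widehat\Gamma\widehat\sigma$. Otherwise set $\widehat C=0$. Output $\cD_{\widehat C}$.

Assume~\eqref{eq:rate}. If $\widehat C=0$, then $\|\cT(C)\|_2\le\Gamma\le2\beta$. Otherwise, with conditional probability at least $0.99$,
\[
\|\cT(C-\widehat C)\|_2\le|\Gamma-\widehat\Gamma|+\widehat\Gamma\eta\le2\beta.
\]
By Lemma~\ref{lem:thin}, the error is at most $2b_k\beta\le\eps$. Including the error of Fact~\ref{fact:sampling}, the failure probability is at most $0.025$.
\end{proof}

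\begin{corollary}[Tolerant testing of arbitrary properties]\label{cor:all}
Let $\mathcal F$ be any known nonempty set of dissipators, and let $0<\eps_2-\eps_1\le\gamma$. For admissible $\cL$ with $k$-local $\cD$, one can decide whether the distance from $\cD$ to $\mathcal F$ is at most $\eps_1$ or at least $\eps_2$ in total time $O(\gamma^{p-1}/(\eps_2-\eps_1)^p)$.
\end{corollary}

\begin{proof}
Learn $\cD$ to error $(\eps_2-\eps_1)/3$, and compare the distance from $\widehat\cD$ to $\mathcal F$ with $(\eps_1+\eps_2)/2$.
\end{proof}

For $k\ge3$, Theorem~\ref{thm:test-lower} applied to the property of being $(k-1)$-local shows that the exponent four cannot be lowered.

\subsection{Locality testing}

\begin{lemma}[Removing high-weight jumps]\label{lem:high}
Let $a_k=5+2^{k/2}$. If $\|\cL\|_\diamond\le\Lambda$, then every $C'\in\Loc_k$ with $\Tr C'\le\Lambda$ satisfies
\[
\|\cD-\cD_{C'}\|_F\le b_k\|\cT(C_\le-C')\|_2+a_k\sqrt{\Lambda\Gamma_>}.
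\]
\end{lemma}

\begin{proof}
Positivity gives $|C_{PQ}|^2\le C_{PP}C_{QQ}$, so
\[
\|C-C_\le\|_2^2\le2\Gamma_\le\Gamma_>+\Gamma_>^2\le2\Lambda\Gamma_>.
\]

Let $V=\sum_a\ket a\otimes L_a$, and obtain $V_>$ by keeping only the Pauli terms of weight above $k$ in each $L_a$. Then $\|V_>\|_\av^2=\Gamma_>$, and $\|V\|_\infty^2=\|A\|_\infty\le2\Lambda$ by Lemma~\ref{lem:norms}. Since $A_{C_\le}=(V-V_>)^\dagger(V-V_>)$, the matrix $B=A-A_{C'}$ satisfies
\[
B=A_{C_\le-C'}+V^\dagger V_>+V_>^\dagger V-V_>^\dagger V_>.
\]
Each of the two middle terms has $\|\cdot\|_\av$ at most $\sqrt{2\Lambda\Gamma_>}$. Because $A\succeq0$, Lemma~\ref{lem:norms} also gives
\[
-\ntr(BV_>^\dagger V_>)\le\ntr(A_{C'}V_>^\dagger V_>)\le2^k\Lambda\Gamma_>.
\]
Taking the inner product of the expansion with $B$ yields
\[
\|B\|_\av^2\le\|B\|_\av\bigl(\|A_{C_\le-C'}\|_\av+2\sqrt{2\Lambda\Gamma_>}\bigr)+2^k\Lambda\Gamma_>.
\]
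Therefore $\|B\|_\av\le\|A_{C_\le-C'}\|_\av+(2\sqrt2+2^{k/2})\sqrt{\Lambda\Gamma_>}$. Substitute both estimates into $\|\cD-\cD_{C'}\|_F\le\|C-C'\|_2+\|B\|_\av$, and apply Lemma~\ref{lem:thin} to $C_\le-C'$.
\end{proof}

\begin{theorem}[Testing upper bound]\label{thm:test}
Algorithm~\ref{alg} is a locality tester with total time $O(\Lambda/\eps^2+\gamma^{p-1}/\eps^p)$.
\end{theorem}

\begin{proof}
The total time is $3/\Gamma_*+T$, which has the stated order. Consider the ideal experiment.

Suppose that $\cD$ is $k$-local. Step~\ref{step:weight} never rejects. Given~\eqref{eq:rate}, the algorithm either accepts directly or accepts with probability at least $0.98$ by Theorem~\ref{thm:copies}(b).

Suppose that $\dist_k(\cD)\ge\eps$. If $\Gamma_>\ge\Gamma_*$, Step~\ref{step:weight} rejects with probability at least $1-e^{-3}$. Otherwise $a_k\sqrt{\Lambda\Gamma_>}\le\eps/2$, and Lemma~\ref{lem:high} gives
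\[
\|\cT(C_\le-C')\|_2\ge\frac{\eps}{2b_k}=4\beta
\qquad\text{for all }C'\in\Loc_k\text{ with }\Tr C'\le\Lambda.
\]
Taking $C'=0$ shows that $\Gamma_\le\ge4\beta$. Given~\eqref{eq:rate}, we then have $\widehat\Gamma\ge3\beta$ and $\Gamma_\le\le2\widehat\Gamma$, so the last step is reached. Taking $C'=\Gamma_\le\sigma'$, for any state $\sigma'\in\Loc_k$, shows that
\[
\|\cT(\sigma_\le-\sigma')\|_2\ge4\beta/\Gamma_\le\ge2\eta.
\]
The last step therefore rejects with probability at least $0.98$. The two uses of Fact~\ref{fact:sampling} add at most $0.01$ to each failure probability.
\end{proof}

\section{Time lower bounds}\label{sec:lower}

\subsection{A family of correlated dephasing generators}

Let $k\ge2$ and $n\ge m+k$. Consider the $m+2$ strings
\[
Q_\ha=Z_1,\qquad Q_\hb=Z_2,\qquad Q_j=Z_3\cdots Z_k\,Z_{k+j}\quad(1\le j\le m),
\]
where the product $Z_3\cdots Z_k$ is empty for $k=2$. Any two of these strings together occupy at most $k$ qubits, and any three occupy exactly $k+1$. Let $e_\ha,e_\hb,e_j$ be the corresponding basis vectors.

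For fixed numbers $B_\ha,B_\hb$ and a vector $u\in\mathbb R^m$, define a matrix supported on these strings and its generator by
\[
G(u)=\begin{pmatrix}B_\ha&0&u^{\mathsf T}/m\\0&B_\hb&\mathbf 1^{\mathsf T}/m\\u/m&\mathbf 1/m&I/m\end{pmatrix},
\qquad\cL_u=g\,\cD_{G(u)},\qquad g=\frac\gamma{24}.
\]
In this section a bar denotes the average over $j=1,\dots,m$. With $w_j=e_j+u_je_\ha+e_\hb$,
\begin{equation}\label{eq:schur}
G(u)=\frac1m\sum_jw_jw_j^{\mathsf T}+\Sigma(u),\qquad
\Sigma(u)=\begin{pmatrix}B_\ha-\overline{u^2}&-\overline u\\-\overline u&B_\hb-1\end{pmatrix},
\end{equation}
where $\Sigma(u)$ acts on the span of $e_\ha$ and $e_\hb$. If $\Sigma(u)\succeq0$, then $\cL_u$ is a Lindblad generator with no Hamiltonian and with $(k+1)$-local jumps. If moreover
\begin{equation}\label{eq:size}
B_\ha+B_\hb+3+2\overline{|u|}\le12,
\end{equation}
then $\|\cL_u\|_\diamond\le\gamma$ by Lemma~\ref{lem:norms}, so $\cL_u$ is admissible.

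\begin{lemma}[Locality criterion]\label{lem:criterion}
Put $x_j=1+|u_j|$.
\begin{enumerate}
\item[(a)] If $B_\ha\ge\overline{|u|}+\overline{u^2}$ and $B_\hb\ge1+\overline{|u|}$, then $G(u)\in\Loc_k$.
\item[(b)] $\dist_k(\cL_u)\ge g\bigl(\overline{x^2}-B_\ha-B_\hb\bigr)\big/\bigl(7m\,\overline{x^4}\bigr)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\sgn0=1$. For (a), put $y_j=e_j+\sgn(u_j)x_je_\ha$ and $y_j'=e_j+x_je_\hb$. Then
\[
G(u)=\sum_j\frac{|u_j|\,y_jy_j^{\mathsf T}+y_j'y_j'^{\mathsf T}}{mx_j}
+\bigl(B_\ha-\overline{|u|}-\overline{u^2}\bigr)e_\ha e_\ha^{\mathsf T}
+\bigl(B_\hb-1-\overline{|u|}\bigr)e_\hb e_\hb^{\mathsf T}.
\]
Every vector here involves at most two of the strings.

For (b), let $W$ be the symmetric matrix with
\[
W_{\ha\ha}=W_{\hb\hb}=1,\qquad W_{jj}=x_j^2,\qquad W_{\ha j}=-\sgn(u_j)x_j,\qquad W_{\hb j}=-x_j,
\]
and all other entries zero. Its $2\times2$ principal submatrices are positive semidefinite. A jump on $k$ qubits has nonzero coefficients on at most two of our strings, so $\Tr(WC')\ge0$ for every $C'\in\Loc_k$. On the other hand,
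\[
\Tr(WG(u))=B_\ha+B_\hb-\overline{x^2},\qquad
\|W\|_2^2=2+m\overline{x^4}+4m\overline{x^2}\le7m\overline{x^4}.
\]
Cauchy--Schwarz bounds $\|gG(u)-C'\|_2$ from below, and Lemma~\ref{lem:norms} gives the claim.
\end{proof}

The next lemma limits what any protocol can learn about one coordinate of $u$.

\begin{lemma}[Analytic continuation]\label{lem:entire}
Fix a protocol with total time at most $T$ and an event determined by its output. Fix $j$ and a vector $u$ with $u_j=0$ and $\Sigma(u)\succeq\lambda I$, where $\lambda>0$. Let $u[z]$ be $u$ with its $j$th coordinate replaced by $z$. There is an entire function $f$ with
\[
|f(z)|\le\exp\Bigl(\frac{4gT}{\lambda m^2}|z|^2\Bigr),
\]
such that $f(z)$ is the probability of the event under $\cL_{u[z]}$ for every real $z$ with $\Sigma(u[z])\succeq0$.
\end{lemma}

\begin{proof}
Define $G(u[z])$ for complex $z$ by the same formula, without conjugation. With $\zeta=z/(\lambda m)$ and $v=e_\ha+\zeta e_j$,
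\[
G(u[z])=\bigl(G(u)-\lambda e_\ha e_\ha^{\mathsf T}\bigr)+\lambda vv^{\mathsf T}-\lambda\zeta^2e_je_j^{\mathsf T}.
\]
All our strings are diagonal, so the three corresponding superoperators commute, and $e^{t\cL_{u[z]}}$ is a product of three factors. Put $s=g\lambda t$. The first factor is a channel by~\eqref{eq:schur}. The third has diamond norm at most $e^{2s|\zeta|^2}$.

For the second factor, let $L=Q_\ha+\zeta Q_j$. Then $\cD_{vv^{\mathsf T}}=-\frac12[L,[L,\cdot]]$, so this factor is
\[
\rho\longmapsto\E\bigl[e^{i\xi L}\rho\,e^{-i\xi L}\bigr],\qquad\xi\sim\mathcal N(0,s).
\]
We have
\[
\E\bigl[(e^{i\xi L})^\dagger e^{i\xi L}\bigr]=\E\,e^{-2\xi(\operatorname{Im}\zeta)Q_j}=e^{2s(\operatorname{Im}\zeta)^2}I,
\]
and the same value for $\E[e^{-i\xi L}(e^{-i\xi L})^\dagger]$. Applying Cauchy--Schwarz to rank-one inputs, with an arbitrary ancilla, bounds the diamond norm of this factor by $e^{2s|\zeta|^2}$. Altogether,
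\[
\|e^{t\cL_{u[z]}}\|_\diamond\le e^{\kappa t},\qquad\kappa=\frac{4g|z|^2}{\lambda m^2}.
\]

Define $f(z)$ by substituting these maps for the calls in the formula for the probability of the event. At a history with remaining time budget $T'$, the rest of the protocol defines a linear functional of the current operator $X$. We claim that its modulus is at most $e^{\kappa T'}\|X\|_1$, and argue by backward induction. At the end of the protocol the claim is clear. A call of duration $t$ multiplies the trace norm by at most $e^{\kappa t}$ and reduces the budget by $t$. A known instrument $\{\mathcal I_o\}$ satisfies $\sum_o\|\mathcal I_o(X)\|_1\le\|X\|_1$ for every operator $X$, because recording the outcome gives a channel. This proves the claim, so $|f(z)|\le e^{\kappa T}$. The same argument applies with integrals for continuous outcomes. Each call is entire in $z$ and the bounds are locally uniform, so $f$ is entire.
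\end{proof}

\subsection{Learning lower bound}

\begin{theorem}[Learning lower bound]\label{thm:learn-lower}
Suppose that $\eps/\gamma$ is below a sufficiently small constant and $n\ge k+\gamma^2/\eps^2$. Any protocol that estimates every admissible $k$-local dissipator to normalized Frobenius error $\eps$, with probability at least $2/3$, needs total time $\Omega(\gamma^{p-1}/\eps^p)$.
\end{theorem}

\begin{proof}
For $k=1$, a learner distinguishes strength at most $\gamma/\sqrt2-3\eps$ from strength at least $\gamma/\sqrt2$ among generators of diamond norm at most $\gamma$. This takes time $\Omega(\gamma/\eps^2)$ by~\cite[Theorem~5.2]{BCS26}.

For $k\ge2$ we use Assouad's method. Take $m=\lfloor g^2/(10\eps^2)\rfloor$ and $B_\ha=B_\hb=3$. For all $u\in[-1,1]^m$, we have $\Sigma(u)\succeq I$ and~\eqref{eq:size} holds. By Lemma~\ref{lem:criterion}(a), $\cL_u$ is $k$-local. Draw $u$ uniformly from $\{\pm1\}^m$, and guess $u_j$ by the sign of the real part of the $(Q_\ha,Q_j)$ entry of $J(\widehat\cD)$. Each wrong guess contributes at least $g^2/m^2$ to $\|\widehat\cD-\cD\|_F^2$. When the learner succeeds, at most $m/10$ guesses are wrong. The expected fraction of wrong guesses is thus at most $1/3+1/10<0.44$.

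Suppose that $4gT/m^2\le10^{-4}$. Fix $j$ and the other coordinates, and apply Lemma~\ref{lem:entire} to the event that the $j$th guess is $+1$. Then $|f|\le e$ on $|z|=100$. Cauchy's estimates give
\[
|f(1)-f(-1)|\le2e\sum_{l\text{ odd}}100^{-l}<0.06.
\]
Every guess is therefore wrong with probability at least $0.47$, a contradiction. Hence $T=\Omega(m^2/g)=\Omega(\gamma^3/\eps^4)$.
\end{proof}

\subsection{Testing lower bounds}

We need two distributions that agree on polynomials but not on the absolute value. The bound on the fourth moment will keep the witness in Lemma~\ref{lem:criterion} small.

\begin{lemma}[Matching moments]\label{lem:moments}
For every integer $N\ge2$, there are symmetric, finitely supported distributions $\mu_0,\mu_1$ on $[-N,N]$ whose moments agree up to order $2N$, and which satisfy
\[
\E_{\mu_0}u^4=\E_{\mu_1}u^4\le3,\qquad\E_{\mu_1}|u|-\E_{\mu_0}|u|\ge\tfrac1{80}.
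\]
\end{lemma}

\begin{proof}
Integrals are normalized averages over the circle. Let $D(\theta)=\sum_{l=0}^{N-1}e^{il\theta}$ and $s(\theta)=|\sin(\theta/2)|$. Then $|D|\le N$, $|D|s\le1$, and $\int|D|^2=N$. The polynomial $D^3$ has fewer than $3N$ coefficients, and they sum to $N^3$. Consequently $N^5/3\le\int|D|^6\le N^5$. The kernel $F=|D|^6/\int|D|^6$ has degree $3N-3$ and nonnegative Fourier coefficients, with $\int F=1$ and $F(0)\ge N$.

For $b\in\{0,1\}$, consider the grid of $4N$ points $2\pi(i+b/2)/(4N)$, $0\le i<4N$. If $\phi$ has an absolutely convergent Fourier series, its average on this grid is
\begin{equation}\label{eq:alias}
\sum_{r\in\mathbb Z}(-1)^{br}\,\widehat\phi(4Nr).
\end{equation}
To sample from $\mu_b$, choose a grid point $\theta$ with probability $F(\theta)/(4N)$, and output $\pm Ns(\theta)$ with a uniform sign. These probabilities sum to one by~\eqref{eq:alias}.

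Odd moments vanish. For $l\le N$, the function $Fs^{2l}$ is a trigonometric polynomial of degree below $4N$. Both distributions therefore have $2l$th moment $N^{2l}\int Fs^{2l}$. In particular, the fourth moment is at most $N^4\cdot3N^{-5}\int|D|^2=3$.

The Fourier coefficients $\widehat s(q)=-2/(\pi(4q^2-1))$ are negative for $q\ne0$. Hence $\widehat{Fs}(4Nr)=\sum_l\widehat F(l)\,\widehat s(4Nr-l)\le0$ for $r\ne0$. For $r=\pm1$ we have $|4Nr-l|\le7N$ throughout the sum, so
\[
-\widehat{Fs}(\pm4N)\ge\frac{F(0)}{98\pi N^2}\ge\frac1{98\pi N}.
\]
By~\eqref{eq:alias},
\[
\E_{\mu_1}|u|-\E_{\mu_0}|u|=-2N\sum_{r\text{ odd}}\widehat{Fs}(4Nr)\ge\frac4{98\pi}>\frac1{80}.\qedhere
\]
\end{proof}

\begin{theorem}[Testing lower bound for $k\ge2$]\label{thm:test-lower}
Let $k\ge2$. Suppose that $\eps/\gamma$ is below a sufficiently small constant and $n\ge k+\gamma^2/\eps^2$. Every locality tester needs total time
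\[
\Omega\Bigl(\frac{\gamma^3}{\eps^4\log(\gamma/\eps)}\Bigr).
\]
This holds even if the input is promised to have no Hamiltonian, $(k+1)$-local jumps, and diamond norm at most $\gamma$.
\end{theorem}

\begin{proof}
Take $m=\lfloor(g/(1600\eps))^2\rfloor$ and $N=\lceil\log_2(20m)\rceil$. The notation $o(\cdot)$ refers to $m\to\infty$. For the distributions of Lemma~\ref{lem:moments}, let $\nu\le\sqrt3$ be the common second moment, and let $\alpha_b=\E_{\mu_b}|u|\le3^{1/4}$. Set
\[
\theta=\frac{\alpha_0+\alpha_1}2\ge\frac1{160},\qquad B_\ha=\nu+\theta,\qquad B_\hb=1+\theta,\qquad\delta=10^{-3}.
\]
Call $u$ \emph{balanced} if $|\overline u|\le\delta$ and $|\overline{u^2}-\nu|\le\delta$. For balanced $u$, we have $\Sigma(u)\succeq(\theta-2\delta)I\succeq I/250$. Also $\overline{|u|}\le\sqrt{\nu+\delta}$, so~\eqref{eq:size} holds and $\cL_u$ is admissible. Let $\phi(u)$ be the acceptance probability on $\cL_u$ for balanced $u$, and set $\phi(u)=0$ otherwise.

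\emph{The two ensembles have opposite answers.}
Draw $u$ from $\mu_b^{\otimes m}$. Its coordinates are bounded by $N=O(\log m)$, and $\E(1+|u_j|)^4\le(1+3^{1/4})^4<29$. By Hoeffding's inequality, with probability $1-o(1)$ the vector $u$ is balanced and satisfies
\[
\bigl|\overline{|u|}-\alpha_b\bigr|\le\delta,\qquad\overline{x^4}\le30.
\]
If $b=0$, then $\theta-\alpha_0\ge1/160>2\delta$, so Lemma~\ref{lem:criterion}(a) shows that $\cL_u$ is $k$-local. If $b=1$, then
\[
\overline{x^2}-B_\ha-B_\hb=2\overline{|u|}-2\theta+\overline{u^2}-\nu\ge\alpha_1-\alpha_0-3\delta\ge0.0095.
\]
In this case Lemma~\ref{lem:criterion}(b) gives $\dist_k(\cL_u)\ge g/(1600\sqrt m)\ge\eps$. A correct tester therefore satisfies
\begin{equation}\label{eq:gap}
\E_{\mu_0^{\otimes m}}\phi-\E_{\mu_1^{\otimes m}}\phi\ge\tfrac13-o(1).
\end{equation}

\emph{Short protocols cannot separate them.}
Suppose that $1000gT/m^2\le1/(8N)$. Change the laws of the coordinates from $\mu_0$ to $\mu_1$ one at a time. At the $j$th step, condition on all other coordinates, and let $u$ be the vector they form with $u_j=0$. These coordinates are independent, with mean zero and second moment $\nu$. Thus, except with probability $e^{-\Omega(m/N^4)}=o(1/m)$,
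\[
|\overline u|\le\delta/2,\qquad|\overline{u^2}-\nu|\le\delta/2.
\]
For large $m$ we have $N^2/m\le\delta/2$, so on this event $u[z]$ is balanced for every $z\in[-N,N]$.

Lemma~\ref{lem:entire} with $\lambda=1/250$ now gives an entire function $f$ with $f(z)=\phi(u[z])$ on $[-N,N]$ and $|f(z)|\le e^{|z|^2/(8N)}$. Apply Cauchy's estimates on the circle $|z|=2N$. On $[-N,N]$, the function $f$ differs from its Taylor polynomial of degree $2N$ by at most
\[
e^{N/2}\sum_{l>2N}2^{-l}\le2^{-N}.
\]
That polynomial has the same mean under $\mu_0$ and $\mu_1$. The $j$th step therefore changes the mean of $\phi$ by at most $2^{1-N}+o(1/m)$. The $m$ steps together change it by at most $1/10+o(1)$, which contradicts~\eqref{eq:gap} for large $m$. Hence $T>m^2/(8000gN)$, which is the claimed bound.
\end{proof}

The remaining term $\Lambda/\eps^2$ comes from strong dissipation confined to a small subspace.

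\begin{theorem}[Testing lower bound for every $k$]\label{thm:search}
Let $k\ge1$. Suppose that $\eps/\gamma$ is below a sufficiently small constant depending on $k$, and $n\ge2\log_2(\Lambda/\eps)$. Every locality tester needs total time at least $\Lambda/(80\eps^2)$.
\end{theorem}

\begin{proof}
Choose $q=2^{-r}$ with $2\eps^2/\Lambda^2\le q<4\eps^2/\Lambda^2$. The assumptions give $2k+1\le r\le n$. For $y\in\{0,1\}^r$, let $\Pi_y$ project the first $r$ qubits onto $\ket y$, and define
\[
\cL^y(\rho)=\frac\Lambda2\bigl((I-2\Pi_y)\rho(I-2\Pi_y)-\rho\bigr).
\]
Then $\|\cL^y\|_\diamond\le\Lambda$, and the canonical jump is $\sqrt{2\Lambda}(\Pi_y-qI)$. Thus $\Gamma\le2\Lambda q\le\gamma$, so $\cL^y$ is admissible.

Here $A=2\Lambda((1-2q)\Pi_y+q^2I)$. The projector $\Pi_y$ has $2^r$ Pauli coefficients of modulus $q$, at least half of them on strings of weight above $k$. For $C'\in\Loc_k$, the operator $A_{C'}$ contains no such strings. Since $q\le1/8$, Lemma~\ref{lem:norms} gives
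\[
\dist_k(\cL^y)^2\ge\Lambda^2(1-2q)^2q\ge\eps^2.
\]
The tester must therefore reject every $\cL^y$ and accept the zero generator.

Purify the tester, keeping its history in a register that controls later operations, and pad it with calls of duration zero. The channel $e^{t\cL^y}$ has a Kraus representation with operators $I-(1-a)\Pi_y$ and $\sqrt{1-a^2}\,\Pi_y$, where $a=e^{-\Lambda t}$. Let $\psi$ be the state under the zero generator. Let $\psi_y$ be the unnormalized vector obtained under $\cL^y$ by taking the first Kraus operator at every call, and put $\Delta=\psi-\psi_y$.

Known operations preserve $\|\Delta\|_2$. On each history, a call replaces the component $\Pi_y\Delta$ by $a\Pi_y\Delta+(1-a)\Pi_y\psi$ and leaves the orthogonal component unchanged. By convexity, this increases $\|\Delta\|_2^2$ on that history by at most $\Lambda t\|\Pi_y\psi\|_2^2$. The average of $\Pi_y$ over $y$ is $qI$. Summing over histories and calls gives $\E_y\|\Delta\|_2^2\le\Lambda qT$ at the end of the protocol.

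The accepting component of $\psi$ has norm at least $\sqrt{2/3}$, and that of $\psi_y$ has norm at most $\sqrt{1/3}$. Thus $\|\Delta\|_2^2>1/20$ for every $y$, and $T\ge1/(20\Lambda q)\ge\Lambda/(80\eps^2)$.
\end{proof}

\end{document}
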